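\documentclass[a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\cl}{\operatorname{cl}}

\title{On Index Coding for Circular Perfect Graphs: Linear Universality and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph is circular perfect if the circular clique number and the circular chromatic number agree on all its induced subgraphs. Bhavana and Krishnan determined the broadcast rate of index coding when the complement of the side-information graph is circular perfect, and left open the case where the graph itself is. We show that no algorithm decides whether the broadcast rate of a circular perfect graph equals its independence number. This holds for unrestricted codes and for vector linear codes over any finite field, already for $10$-colorable complements of circular-arc graphs. The main step is a reduction. From any directed index coding problem and any positive rational $r$, it builds such a graph whose vector linear rate equals its independence number exactly when the given problem has vector linear rate at most $r$ over the same field. We also show that, on circular perfect graphs, equality in the Nordhaus--Gaddum type product bound is undecidable, and that neither fractional clique covering nor linear coding is always optimal.
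\end{abstract}

\section{Introduction}
In index coding \cite{BK}, a source broadcasts to several receivers, each of which demands one message and already holds some of the others. The least number of broadcast symbols per message symbol, in the limit of long messages, is the \emph{broadcast rate} $\beta$. Symmetric side information is described by an undirected \emph{side-information graph} $G$, and then $\alpha(G)\le\beta(G)\le\chi_f(\overline G)$ \cite{YBJ,BKL}. These bounds coincide for perfect graphs. As the complement of a perfect graph is perfect, both $\beta(G)$ and $\beta(\overline G)$ are known in that case.

The circular perfect graphs of Zhu \cite{Zhu} form a larger class. Bhavana and Krishnan \cite{BhK} proved that $\beta(\overline G)$ equals the circular clique number of $G$ whenever $G$ is circular perfect, and this number can be computed in polynomial time \cite{BPT}. The class is not closed under complementation, and they left $\beta(G)$ open. To approach it, they proved that the vector linear rates over a finite field $\F$ satisfy
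\begin{equation}\label{eq:NG}
\beta_\F(G)\,\beta_\F(\overline G)\ge |V(G)|,
\end{equation}
and asked for further graphs attaining equality. For odd cycles and their complements \cite{BKL}, and for certain outerplanar graphs \cite{MMV}, the rate is $\chi_f(\overline G)$. One might hope for a similar formula on the whole class.

Without structural assumptions, problems of this kind are undecidable. This was shown for the solvability of network coding by Li \cite{Li}, for entropic and almost multilinear matroids by K\"uhne and Yashfe \cite{KY}, and for almost entropic matroids by Yashfe \cite{Yas}. The threshold problem for the broadcast rate of directed graphs is also undecidable \cite{Bag}. Those constructions prescribe one-way dependencies freely. In a circular perfect graph all side information is mutual, and every induced subgraph satisfies $\chi\le\omega+1$.

We show that undecidability survives these restrictions. Section~\ref{sec:def} reviews index coding. In Section~\ref{sec:arcs} we observe that complements of circular-arc graphs are circular perfect, and relate their index codes to reversible circuits closed into a cycle.

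Our first result is a reduction (Theorem~\ref{thm:red}, Section~\ref{sec:red}). From any directed side-information graph $D$ and any positive rational $r$ we build a circular perfect graph $G$ such that, for every finite field $\F$,
\begin{align*}
\beta_\F(G)=\alpha(G)\ &\Longleftrightarrow\ \beta_\F(D)\le r,\\
\beta(G)=\alpha(G)\ &\Longrightarrow\ \beta(D)\le r .
\end{align*}
For unrestricted codes we prove only the implication shown. The reduction gives a circular perfect graph with $\beta(G)<\chi_f(\overline G)$, and another on which linear codes are suboptimal over all finite fields.

Our second result is that the equality $\beta(G)=\alpha(G)$ is undecidable on circular perfect graphs, as is its linear version (Theorem~\ref{thm:und}, Section~\ref{sec:und}). All the graphs used have $\beta(\overline G)=10$ and $|V(G)|=10\,\alpha(G)$, so equality in \eqref{eq:NG} is undecidable too. Section~\ref{sec:disc} lists the questions that remain.

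Several ideas are borrowed. The link between circular arcs and multicommodity flows is due to Tucker \cite{Tuc}. Computing with scratch registers of arbitrary content is the theme of \cite{Cat}. We take the idea of running one reversible gadget along different axes of a grid from the circuits behind the counterexamples to the undirected multiple-unicast conjecture (see \cite{ZLL,LLL} and their references). The encoding of the word problem in Section~\ref{sec:und} follows \cite{KY,Yas}. What is new is a reduction into circular perfect graphs that preserves the linear threshold exactly, with a converse valid for all codes.

\textit{Notations and Terminology}: We write $[n]=\{1,\dots,n\}$. The independence, clique, chromatic and fractional chromatic numbers of a graph $G$ are $\alpha(G)$, $\omega(G)$, $\chi(G)$ and $\chi_f(G)$, and $\overline G$ is its complement. For sets $x_i$ we put $x_I=\bigcup_{i\in I}x_i$. Braces around singletons are dropped, and $\Id$ is an identity matrix.

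\section{Definitions}\label{sec:def}
An index coding \emph{instance} $\cI$ consists of a finite set $V$ of messages and a set of receivers $(v,I)$ with $I\subseteq V\setminus v$. Such a receiver demands $v$ and knows every message outside $I\cup v$. We call $I$ its \emph{interference}. Every message is assumed to be demanded at least once.

If each message $i$ is demanded exactly once, the instance is a directed side-information graph. We then write $S_i$ for the side information and $I_i$ for the interference of receiver $i$. In an undirected graph, $S_i$ is the neighborhood of $i$.

A \emph{$(k,L)$ code} over a finite alphabet $\Sigma$ maps messages in $\Sigma^k$ to a codeword in $\Sigma^L$ from which every receiver decodes without error. Its rate is $L/k$. The infimum of these rates is $\beta(\cI)$, and it does not depend on $\Sigma$. For a nonempty set $\cF$ of finite fields, $\beta_\cF(\cI)$ is the infimum over linear codes whose alphabet is a field in $\cF$. For a single field we write $\beta_\F$. The symbol $\beta_*$ stands for any one of $\beta$ and the $\beta_\cF$, fixed throughout a statement. For undirected $G$ we have $\alpha(G)\le\beta(G)\le\beta_\cF(G)\le\chi_f(\overline G)$.

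A \emph{polymatroid} is a nondecreasing submodular set function $\rho$ with $\rho(\emptyset)=0$. We call $\rho(S)$ the rank of $S$ and put
\[
\rho(A|S)=\rho(A\cup S)-\rho(S),\quad \cl(S)=\{v:\rho(v|S)=0\}.
\]
We often use that $\rho(A|S')\ge\rho(A|S)$ when $S'\subseteq\cl(S)$.

The next lemma attaches a polymatroid to an instance. Parts (a) and (b) are standard \cite{BKL}. Part (c) converts rank inequalities back into codes, by the covering argument that relates storage codes to index codes \cite{Maz}.

\begin{lemma}\label{lem:rho}
For every instance $\cI$ on $V$ there is a polymatroid $\rho$ on $V$ with the following properties.
\begin{itemize}
\item[(a)] $\rho(v)\le1$ for all $v$, and $\rho(V)\le\beta_*(\cI)$.
\item[(b)] $\rho(v|S)=1$ if $(v,I)$ is a receiver and $S\subseteq I$.
\item[(c)] Let $\mathcal D$ be any instance, with message set $J$. Let $T$ and $x_i$, $i\in J$, be disjoint subsets of $V$ with $|x_i|=t\ge1$. Then, summing over the receivers of $\mathcal D$,
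\[
t\beta_*(\mathcal D)\le\rho(x_J|T)+\sum_{(i,I)}\bigl(t-\rho(x_i|T\cup x_I)\bigr).
\]
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Take a $(k,L)$ code of the kind counted by $\beta_*$, with independent uniform messages $X_v$ and codeword $Y$. Measure entropy in base $|\Sigma|$ and put $\rho(S)=H(Y|X_{V\setminus S})/k$. For disjoint $A$ and $S$,
\begin{equation}\label{eq:rho}
k\rho(A|S)=k|A|-H(X_A|Y,X_{V\setminus(A\cup S)}).
\end{equation}
This is nonnegative and nonincreasing in $S$, so $\rho$ is a polymatroid. It satisfies (b), $\rho(v)\le1$ and $\rho(V)\le L/k$. It suffices to prove (c) for this $\rho$, since we can then take a limit point as $L/k\to\beta_*(\cI)$. Let $R$ be the right side of (c), and regard $M_i=X_{x_i}$ as message $i$ of $\mathcal D$.

Suppose that the code is linear, $Y=\sum_vB_vX_v$. Then $k\rho(S)$ is the rank of the columns of the matrices $B_v$, $v\in S$. Send $\sum_{v\in x_J}B_vX_v$ modulo the columns belonging to $T$. This takes $k\rho(x_J|T)$ symbols. Receiver $(i,I)$ subtracts what it knows and reduces modulo the columns belonging to $x_I$. It obtains $k\rho(x_i|T\cup x_I)$ independent linear functions of $M_i$. Sending the missing ones gives a linear $(kt,kR)$ code over the same field.

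For unrestricted codes, put $Z=(Y,X_{V\setminus(T\cup x_J)})$. By \eqref{eq:rho}, $kR$ is the average of
\begin{equation}\label{eq:mu}
kt|J|-H_\mu(M_J)+\sum_{(i,I)}H_\mu(M_i|M_{J\setminus(I\cup i)})
\end{equation}
over the conditional laws $\mu$ of $M_J$ given $Z$. Fix a $\mu$ for which \eqref{eq:mu} is at most $kR$. Its probabilities are rational, and we let $N$ be a large common denominator.

The sequences of length $N$ and type $\mu$ form a set of size $|\Sigma|^{NH_\mu(M_J)-o(N)}$. View $\Sigma$ as a cyclic group. By a random choice, $|\Sigma|^{N(kt|J|-H_\mu(M_J))+o(N)}$ translates of this set cover all message tuples of block length $Nkt$. The source names a translate containing its messages, and everyone subtracts the shift. For each receiver, the source then gives the position of the demanded sequence among those having the correct joint type with that receiver's side information. There are at most $|\Sigma|^{NH_\mu(M_i|M_{J\setminus(I\cup i)})}$ of these. The total length is at most $NkR+o(N)$, so $\beta(\mathcal D)\le R/t$.
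\end{IEEEproof}

\section{Circular Perfect Graphs from Cyclic Circuits}\label{sec:arcs}
For $k\ge2d$, the \emph{circular clique} $K_{k/d}$ has vertices $0,\dots,k-1$, with $i$ and $j$ adjacent when $d\le|i-j|\le k-d$. The circular chromatic number $\chi_c(G)$ is the least $k/d$ for which $G$ has a homomorphism to $K_{k/d}$. The circular clique number $\omega_c(G)$ is the largest reduced fraction $k/d$ for which $K_{k/d}$ is an induced subgraph of $G$. Both are $1$ if $G$ has no edge. Always $\omega_c\le\chi_c$, and $G$ is \emph{circular perfect} if equality holds on every induced subgraph.

The \emph{disjointness graph} of a finite family of half-open proper arcs of a circle joins two arcs when they are disjoint. These graphs are the complements of the circular-arc graphs. The following lemma is close to the theorem of \cite{BJH} on convex-round graphs. We give a direct proof.

\begin{lemma}\label{lem:arcs}
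Every disjointness graph of arcs is circular perfect.
\end{lemma}
\begin{IEEEproof}
The class is closed under taking induced subgraphs, so it suffices to prove $\chi_c\le\omega_c$ for a member with an edge. Lift the arcs from $\mathbb R/\mathbb Z$ to intervals $[a,b)$ of $\mathbb R$. Let $\phi(p)$ be the least right end of a lift whose left end is at least $p$. Then $\phi$ is nondecreasing, $\phi(p)>p$, and $\phi(p+1)=\phi(p)+1$.

Modulo $1$, the map $\phi$ takes finitely many values, so it has a cycle, say of length $k$. List the lifts of the points of this cycle in increasing order as $p_i$, $i\in\mathbb Z$, so that $p_{i+k}=p_i+1$. Since $\phi$ permutes them monotonically, $\phi(p_i)=p_{i+d}$ for some $d\ge1$. They form a single cycle modulo $1$, so $\gcd(k,d)=1$.

Give the lift $[a,b)$ the color $i$ for which $p_i\le a<p_{i+1}$. Then $b\ge p_{i+d}$. Two disjoint arcs have lifts $[a,b)$ and $[a',b')$ with $b\le a'$ and $b'\le a+1$. Their colors therefore satisfy $d\le i'-i\le k-d$. Hence $k\ge2d$, and the colors modulo $k$ define a homomorphism to $K_{k/d}$.

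For $0\le i<k$, choose a lift attaining $\phi(p_i)$. It lies in $[p_i,p_{i+d})$ and has color $i$. Two of the chosen arcs are disjoint whenever their colors are adjacent in $K_{k/d}$, and by the homomorphism only then. So they induce $K_{k/d}$.
\end{IEEEproof}

A \emph{cyclic circuit} has \emph{gates} at distinct points of a circle. Its \emph{wires} are clockwise arcs $[g,g')$ from one gate to another, and parallel wires are allowed. Every gate must have equally many entering and leaving wires. The wires containing a given point form a \emph{slice}, and all slices have the same size $m$. The \emph{graph} of the circuit is the disjointness graph $G$ of its wires. Slices are independent sets of $G$, so $\beta(G)\ge m$.

\begin{lemma}\label{lem:circ}
Let $G$ be the graph of a cyclic circuit whose slices have size $m$.
\begin{itemize}
\item[(a)] Suppose that the gates can be given invertible matrices over $\F$ so that one trip around the circle is the identity. Then $G$ has a linear $(1,m)$ code over $\F$.
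\item[(b)] Suppose that $\beta_*(G)=m$, and let $\rho$ be as in Lemma~\ref{lem:rho}. Then every slice has rank $m=\rho(V)$, and the entering and the leaving wires of any gate have the same closure.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(a) Put $\xi\in\F^m$ on one slice and run the circuit. As the round trip is the identity, each wire $a$ carries a well defined linear form $f_a(\xi)$. The forms on a slice are a basis of the dual of $\F^m$. Let $(v_a)$ be the dual basis.

Passing a gate replaces the forms on its entering wires by another basis of their span. This leaves $v_a$ unchanged for all other wires of the slice. So $v_a$ depends only on $a$. Moreover $f_a(v_a)=1$, and $f_a(v_b)=0$ whenever $b\ne a$ meets $a$. Broadcast $Y=\sum_aX_av_a$. Then $f_a(Y)-X_a$ involves only wires disjoint from $a$, whose messages receiver $a$ knows.

(b) The first claim follows from Lemma~\ref{lem:rho}(a),(b) and the chain rule. Let $A$ and $A'$ be the entering and leaving wires of a gate, and let $P$ be the wires passing over it. Each wire of $P$ meets all of $P\cup A\cup A'$. Hence
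\[
m\ge\rho(P\cup A\cup A')=|P|+\rho(A\cup A').
\]
Since $m-|P|=\rho(A)=\rho(A')$, we get $\cl(A)=\cl(A')$.
\end{IEEEproof}

\section{Reducing Index Coding to Circular Perfect Graphs}\label{sec:red}
Fix a directed side-information graph $D$ on $n$ vertices and positive integers $t,\ell$. In this section we construct a cyclic circuit whose graph $G=G(D,t,\ell)$ tests the rate $\ell/t$ for $D$.

The circuit computes outputs $u_c$ from inputs $x_c,y_c$ in two ways, where $c$ runs over the cells of a square grid. One computation works row by row and the other column by column. They must agree, so $u_c$ can depend only on its own cell. Whatever it takes from $x_c$ has to cross an index coding network in the row, and whatever it takes from $y_c$ has to cross one in the column.

\subsection{The construction}
Let $J=[2n]$ be the union of two sets $J_1,J_2$ of size $n$. Put a copy of $D$ on each, and let every receiver also know all messages of the other copy. From now on $S_i$ and $I_i$ refer to this doubled graph. Note that $I_i$ lies in the same copy as $i$.

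\textit{The network.} A \emph{bundle} of width $w$ is a set of $w$ parallel wires. The network has nodes $\eta$, $\delta$ and $\sigma_j,\tau_j$ for $j\in J$. It has the following bundles:
\begin{itemize}
\item a \emph{main input} entering each $\sigma_j$ and an \emph{output} leaving each $\tau_j$, of width $t$;
\item internal bundles $\sigma_j\to\eta$ and $\delta\to\tau_j$ for all $j$, and $\sigma_j\to\tau_i$ for $j\in S_i$, of width $t$;
\item an internal bundle $\eta\to\delta$ of width $\ell$, the \emph{bottleneck}.
\end{itemize}
Let $s$ be the total width of the internal bundles.

\textit{A box.} Add a gate $\pi$ to the network. It receives a \emph{second input} of width $t$ for each $j\in J$, and a \emph{scratch input} of width $s$. Give each node $\nu$ a \emph{supply bundle} from $\pi$, whose width is the total width of the network bundles leaving $\nu$. Give it also an outgoing \emph{waste bundle}, whose width is the total width of the network bundles entering $\nu$. Now every node has equally many entering and leaving wires. So does $\pi$, with $2nt+s$ on each side. We call this a \emph{box}. Its key property is:
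\begin{itemize}
\item[($\star$)] If $j\notin S_i$, and in particular if $j=i$, then every path from main input $j$ to output $i$ uses the bottleneck.
\end{itemize}

\textit{The two halves.} Take input bundles $x_c,y_c$ of width $t$ for each cell $c\in J\times J$, and one scratch bundle of width $s$ for each row and each column. Their total width is
\[
m=8n^2t+4ns .
\]
The \emph{row half} has one box for each row, fed by the scratch bundle of that row. The $j$th cell $c$ of the row provides its $j$th main input $x_c$, second input $y_c$ and output $u_c$. The scratch bundles of the columns pass through untouched and count as waste.

The \emph{column half} is defined in the same way on the columns, except that $y_c$ is the main input and $x_c$ the second input. Each half is an acyclic circuit that leads from the $m$ input wires to the outputs $u_c$ and to $m-4n^2t$ waste wires.

\textit{Closing the cycle.} Reverse all wires of the column half. Identify its inputs and its outputs $u_c$ with those of the row half. Let the waste of the row half enter a new gate $\Omega$, and let the reversed waste of the column half leave $\Omega$. Place the gates clockwise in ten short, equally spaced intervals, called \emph{layers}:
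\[
\begin{array}{c|cccc|c|cccc}
0&1&2&3&4&5&6&7&8&9\\ \hline
\pi&\sigma&\eta&\delta&\tau&\Omega&\tau&\delta&\eta&\sigma\\
&\multicolumn{4}{c|}{\text{row boxes}}&&\multicolumn{4}{c}{\text{column boxes}}
\end{array}
\]
Within layer $0$, the gates $\pi$ of the columns precede those of the rows. The slice between these two groups consists of the $m$ input wires. Finally, whenever a bundle passes over an entire layer, cut it there by a new gate of its own, a \emph{repeater}. Let $G$ be the graph of the resulting cyclic circuit.

\begin{lemma}\label{lem:par}
The graph $G$ is circular perfect, $|V(G)|=10m$, $\alpha(G)=m$, and $\omega(G)=\chi(G)=10$.
\end{lemma}
\begin{IEEEproof}
The first claim is Lemma~\ref{lem:arcs}. Every wire runs from a layer to the next, so the wires are partitioned into ten slices, which we call \emph{levels}. Thus $|V(G)|=10m$ and $\chi(G)\le10$.

Consider a path through $\pi,\sigma_1,\eta,\delta,\tau_1$ of a row box, then $\Omega$, then $\tau_1,\delta,\eta,\sigma_1,\pi$ of a column box. It makes less than a full turn, so its ten wires form a clique.

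All wires are shorter than a third of the circle. A pairwise intersecting family of them therefore misses some point, and has a common point by Helly's theorem for intervals. So $\alpha(G)=m$.
\end{IEEEproof}

\subsection{From codes for $D$ to codes for $G$}
\begin{lemma}\label{lem:ach}
If $D$ has a linear $(t,\ell)$ code over a field $\F$ with $|\F|\ge3$, then $G$ has a linear $(1,m)$ code over $\F$.
\end{lemma}
\begin{IEEEproof}
Adding the codewords of the two copies gives a linear $(t,\ell)$ code for the doubled graph, and its decoders may be taken linear. Let $\sigma_j$ copy its input and let $\eta$ encode. Let $\delta$ send to $\tau_i$ the part of decoder $i$ that depends on the codeword, and let $\tau_i$ finish the decoding. This gives each node $\nu$ a matrix $A_\nu$, and the transfer matrix of the network is $\Id$.

Fix $\lambda\in\F\setminus\{0,1\}$. Put $A'_\nu=\lambda A_\nu^{T}$ at the nodes $\tau_i$, and $A'_\nu=A_\nu^{T}$ elsewhere. Run backwards with these matrices, the network has transfer matrix $\lambda\Id$.

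Let $p$ and $a$ be the values on the entering network bundles and the supply bundle of $\nu$. Define its waste $g$ and the value $q$ on its leaving network bundles by
\[
g=p-A'_\nu a,\qquad q=a+A_\nu g .
\]
This map is invertible. If $a=0$ then $q=A_\nu p$, and if $g=0$ then $p=A'_\nu q$.

Now consider a box without $\pi$. Let $x$, $a$ and $u$ denote all its main inputs, supplies and outputs. Setting the supplies to zero shows that $u=x+Ea$ for some matrix $E$. Setting the waste to zero shows that output $u$ with zero waste arises from $x=\lambda u$ and $a=E'u$, for some matrix $E'$. Therefore $EE'=(1-\lambda)\Id$.

It follows that the supply space is the direct sum of the image of $E'$ and the kernel of $E$, and that this kernel has dimension $s$. Let the columns of $E''$ be a basis of the kernel. On second input $y$ and scratch $z$, let $\pi$ apply the invertible map
\[
a=(1-\lambda)^{-1}E'y+E''z .
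\]
The box now has two properties:
\begin{enumerate}
\item its output is always $u=x+y$;
\item on $(x,y,z)=(\lambda u,(1-\lambda)u,0)$ its waste is zero.
\end{enumerate}

Use this box in the rows. In the columns, where $x$ and $y$ exchange roles, use the box built from $1-\lambda$ in place of $\lambda$. The two halves then compute invertible maps $\Phi_1,\Phi_2$ that both have properties 1) and 2).

So $\Phi_2\Phi_1^{-1}$ preserves $u$ and fixes every vector with zero waste. Being linear, it has the form $(u,g)\mapsto(u,Cg)$ with $C$ invertible. Assign $C$ to $\Omega$, the inverse matrices to the reversed gates, and identities to the repeaters. The round trip is $\Phi_2^{-1}(\Phi_2\Phi_1^{-1})\Phi_1=\Id$, and Lemma~\ref{lem:circ}(a) applies.
\end{IEEEproof}

\subsection{From codes for $G$ to codes for $D$}
A code for $G$ need not resemble the one just built. For example, $u_c$ might depend mostly on $y_c$, so that $x_c$ is poorly decoded in its row. The doubling of $D$ ensures that such a loss in a row is matched by an equal saving in a column.

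\begin{lemma}\label{lem:conv}
If $\beta_*(G)=m$, then $\beta_*(D)\le\ell/t$.
\end{lemma}
\begin{IEEEproof}
Let $\rho$ be given by Lemma~\ref{lem:rho}. Paths in either half are directed from the inputs to the outputs, as before the reversal. By Lemma~\ref{lem:circ}(b), all pieces of a cut bundle have the same closure. So do the waste $W$ of the row half and the waste of the column half. Induction along a half also gives two facts:
\begin{itemize}
\item every wire lies in the closure of the inputs from which it can be reached;
\item every wire lies in the closure of the outputs and waste that it can reach.
\end{itemize}

For a cell $c$, define
\begin{gather*}
F_c=\cl\Bigl(W\cup\bigcup_{c'\ne c}u_{c'}\Bigr),\\
p_c=\rho(x_c|F_c),\qquad q_c=\rho(y_c|F_c).
\end{gather*}
The outputs and $W$ form a slice, so $\rho(F_c)=m-t$. A wire of either half that cannot reach $u_c$ in that half belongs to $F_c$.

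Any other cell differs from $c$ in its row or in its column, and every scratch bundle is waste in one of the halves. Hence all inputs except $x_c,y_c$ belong to $F_c$. The inputs have rank $m$, so
\begin{equation}\label{eq:cell}
\rho(x_c|F_c\cup y_c)=t-q_c,\quad \rho(y_c|F_c\cup x_c)=t-p_c .
\end{equation}

Fix a row and index its cells by $J$. Let $b$ be its bottleneck, and let $T$ be the rest of the level containing $b$. A path meets this level at most once, so ($\star$) gives:
\begin{itemize}
\item[($\star\star$)] If $j\notin S_i$, every wire of $T$ that can be reached from $x_j$ belongs to $F_i$.
\end{itemize}

\emph{The length.} Take $i=j$ in ($\star\star$). A wire of $T$ either belongs to $F_j$ or lies in the closure of the inputs other than $x_j$. Thus $T\cup x_{J\setminus j}\subseteq\cl(F_j\cup y_j)$, and \eqref{eq:cell} yields
\[
\rho(x_j|T\cup x_{J\setminus j})\ge t-q_j .
\]
Also $\rho(x_J|T)\le m-\rho(T)=\ell$. The chain rule now gives
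\begin{equation}\label{eq:len}
\rho(x_{J_1}|T)\le\ell-\sum_{j\in J_2}(t-q_j).
\end{equation}

\emph{The decoding.} Let $T_i$ be the set of wires of $T$ that can be reached from $x_i\cup x_{I_i}$. By ($\star\star$) we have $T_i\cup x_{I_i}\subseteq F_i$. Following the gates as far as the level of $b$ shows that $x_i\cup x_{I_i}\subseteq\cl(T_i\cup b)$. For every $A\subseteq\cl(T_i\cup b)$,
\[
|T\setminus T_i|\ge\rho(T\setminus T_i|T_i\cup A)\ge\rho(T\setminus T_i|T_i\cup b).
\]
The right side equals $|T\setminus T_i|$, because $T\cup b$ is a slice. So $\rho(T\cup A)=\rho(T_i\cup A)+|T\setminus T_i|$. Applying this to $A=x_{I_i}$ and to $A=x_i\cup x_{I_i}$, we get
\begin{equation}\label{eq:dec}
\rho(x_i|T\cup x_{I_i})=\rho(x_i|T_i\cup x_{I_i})\ge p_i .
\end{equation}

\emph{Averaging.} Apply Lemma~\ref{lem:rho}(c) to the copy of $D$ on $J_1$. By \eqref{eq:len}, \eqref{eq:dec} and $|J_1|=|J_2|$,
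\[
t\beta_*(D)\le\ell+\sum_{j\in J_2}q_j-\sum_{i\in J_1}p_i .
\]
Add the same inequality with $J_1$ and $J_2$ exchanged. For every row this gives
\[
2\bigl(t\beta_*(D)-\ell\bigr)\le\sum_{c\text{ in the row}}(q_c-p_c).
\]
In the column half, $x$ and $y$ exchange roles while $F_c$ stays the same. So for every column,
\[
2\bigl(t\beta_*(D)-\ell\bigr)\le\sum_{c\text{ in the column}}(p_c-q_c).
\]
Summed over all rows and columns, the right sides cancel. Hence $t\beta_*(D)\le\ell$.
\end{IEEEproof}

These lemmas combine to give the reduction.

\begin{theorem}\label{thm:red}
Given a directed side-information graph $D$ on $n$ vertices and positive integers $t,\ell$, one can construct, in time polynomial in $n,t,\ell$, a graph $G$ with the following properties.
\begin{itemize}
\item[(a)] $G$ is circular perfect, $\overline G$ is a circular-arc graph, $\omega(G)=\chi(G)=10$, and $|V(G)|=10\,\alpha(G)$.
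\item[(b)] For every nonempty set $\cF$ of finite fields, $\beta_\cF(G)=\alpha(G)$ if and only if $\beta_\cF(D)\le\ell/t$.
\item[(c)] If $\beta(G)=\alpha(G)$, then $\beta(D)\le\ell/t$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
By Lemmas~\ref{lem:par} and~\ref{lem:conv}, only the ``if'' part of (b) remains. Let $\beta_\cF(D)\le\ell/t$ and $\epsilon>0$. By repeating and padding a code, we find a linear $(kt,L)$ code for $D$ over some $\F\in\cF$ with $k\ell\le L\le k(\ell+\epsilon)$. If $\F=\F_2$ we read it over $\F_4$. This is harmless, since an $\F_4$-linear code is also $\F_2$-linear with the same rate.

Lemma~\ref{lem:ach} gives a scalar code for $G(D,kt,L)$ of length $km+4n(L-k\ell)$. The circuit of that graph has the same gates and bundles as the circuit of $G$, and each bundle is at least $k$ times as wide. Assign to every wire of $G$ its own $k$ wires of the corresponding bundle, and set the unused messages to zero. This gives a linear code for $G$ of rate at most $m+4n\epsilon$. Let $\epsilon\to0$.
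\end{IEEEproof}

\subsection{Suboptimality of clique covers and of linear codes}
\begin{corollary}
There is a circular perfect graph $G$ on $2000$ vertices with $\beta(G)=200<\chi_f(\overline G)$.
\end{corollary}
\begin{IEEEproof}
Let $D$ be a single undirected edge and let $t=\ell=1$. Then $s=21$, $m=200$, and $\beta(G)=m$ by Theorem~\ref{thm:red}.

Suppose that $G$ has a fractional clique cover of weight $m$. A clique meets a slice at most once. So every wire is covered with weight exactly $1$, and every clique in use meets every slice. Such a clique is a closed path going once around the circuit.

If the path passes through $u_c$, its input wire reaches $u_c$ in both halves, and so is $x_c$ or $y_c$. By ($\star$), the path then uses a bottleneck. The paths through the outputs have total weight $16$, but there are only $8$ bottleneck wires. This is a contradiction.
\end{IEEEproof}

To apply Theorem~\ref{thm:red} when a message has several receivers, we use a construction that Maleki, Cadambe and Jafar \cite{MCJ} gave for linear codes.

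\begin{lemma}\label{lem:uni}
From an instance $\cI$ and an integer $\ell\ge1$ one can construct a directed side-information graph $D$ such that $\beta_\cF(\cI)\le\ell$ implies $\beta_\cF(D)\le\ell$, and $\beta_*(D)\le\ell$ implies $\beta_*(\cI)\le\ell$.
\end{lemma}
\begin{IEEEproof}
For each message $v$, let $R_v$ be the set of receivers demanding $v$, and let $Z_v$ be a set of $\ell-1$ new elements. These are the vertices of $D$. The vertex $(v,I)\in R_v$ has interference $R_I$. A vertex of $Z_v$ has the rest of $R_v\cup Z_v$ as its interference.

Take a linear $(k,L)$ code $\sum_vB_vX_v$ for $\cI$, padded so that $L\ge k\ell$. Use $B_v$ for every vertex of $R_v$. For $Z_v$, use $k(\ell-1)$ columns that are independent modulo those of $B_v$. This is a linear $(k,L)$ code for $D$.

Conversely, let $\beta_*(D)\le\ell$ and take $\rho$ from Lemma~\ref{lem:rho}. Then $\ell\ge\rho(R_v\cup Z_v)=\rho(R_v)+\ell-1$. Every vertex has rank $1$, so all vertices of $R_v$ have the same closure. Let $x_v$ be one of them. Then $\rho(x_v|x_I)=1$ for every receiver $(v,I)$ of $\cI$. Lemma~\ref{lem:rho}(c) with $t=1$ and $T=\emptyset$ gives $\beta_*(\cI)\le\ell$.
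\end{IEEEproof}

\begin{corollary}
There is a circular perfect graph $G$ with $\beta(G)=\alpha(G)<\inf_\F\beta_\F(G)$, where $\F$ runs over all finite fields.
\end{corollary}
\begin{IEEEproof}
Blasiak, Kleinberg and Lubetzky \cite[Secs.~5, 6]{BKL2} derive two instances from the Fano and non-Fano matroids. The first has a linear code of rate $4$ over $\F_2$, while $\beta_\cF>4$ for the set $\cF$ of fields of odd characteristic. The second has a linear code of rate $4$ over $\F_3$, while $\beta_\cF>4$ for the fields of characteristic $2$.

Apply Lemma~\ref{lem:uni} and Theorem~\ref{thm:red} to each, with $t=1$ and $\ell=4$. Call the resulting graphs $G_1,G_2$, with vertex sets $V_1,V_2$. Their disjoint union $G$ is circular perfect, and $\beta(G)\le\beta(G_1)+\beta(G_2)=\alpha(G)$. For either of the two sets $\cF$, Lemma~\ref{lem:rho} applied to $G$ gives
\begin{align*}
\beta_\cF(G)&\ge\rho(V_1|V_2)+\rho(V_2)\\
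&\ge\beta_\cF(G_1)+\beta_\cF(G_2)>\alpha(G).
\end{align*}
Every finite field belongs to one of the two sets.
\end{IEEEproof}

\section{Undecidability for Circular Perfect Graphs}\label{sec:und}
Theorem~\ref{thm:red} needs linear codes in one direction and excludes all codes in the other. We therefore need an undecidable family of instances that have good linear codes in the positive case and no good codes at all in the negative case. Lemma~\ref{lem:word} provides it. The method is that of K\"uhne and Yashfe \cite{KY} in the positive case and of Yashfe \cite{Yas} in the negative case. We include a proof of the exact form that we use.

A polymatroid on a finite set is \emph{almost entropic} if it is a limit of entropy functions $S\mapsto H(X_S)$. These polymatroids form a closed convex cone \cite{Yeu}, which therefore contains the functions $S\mapsto H(X_S|Y)$. We rely on two known results.
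\begin{itemize}
\item \emph{Kharlampovich's theorem} \cite{Kha}. There is a finitely presented solvable group $\Gamma$ whose word problem is undecidable.
\item \emph{The Ahlswede--K\"orner lemma}, in its limiting form (\cite[Lemma~5]{MMRV}, \cite[Lemma~2]{Kac}). Let $h$ be almost entropic, and let $E,C$ be subsets of its ground set. Then $h$ has an almost entropic extension by an element $r$ such that $h(r|E)=0$ and $h(E'|r)=h(E'|C)$ for all $E'\subseteq E$.
\end{itemize}

\begin{lemma}\label{lem:word}
From a word $w$ in the generators of $\Gamma$ one can compute an instance $\cI$ and an integer $\ell\ge1$ with the following properties. If $w\ne1$ in $\Gamma$, then $\beta_\F(\cI)\le\ell$ for every finite field $\F$. If $w=1$ in $\Gamma$, then $\beta(\cI)>\ell$.
\end{lemma}
\begin{IEEEproof}
Introduce symbols for the identity $e$, for the generators and their inverses, and for the prefixes of the relators and of $w$. This gives a finite monoid presentation of $\Gamma$ in which $w$ is a symbol and all relations besides $e=1$ have the form $gg'=g''$. Include $ge=g$ and $eg=g$ for every symbol $g$.

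The instance has \emph{variables} $b_1,\dots,b_4$ and $g_{ij}$, for all symbols $g$ and all ordered pairs of distinct $i,j\in[4]$. Each variable consists of two messages. There is one further message $v$. The receivers make the following demands, for all distinct $i,j,l$:
\begin{enumerate}
\item each of $b_i,b_j,g_{ij}$, knowing the other two;
\item $g''_{il}$, knowing $g_{ij}$ and $g'_{jl}$, for each relation $gg'=g''$;
\item $v$, knowing $b_2$;
\item $b_2$, knowing $e_{12}$, $w_{12}$ and $v$.
\end{enumerate}
Let $\ell$ be the number of messages minus $8$.

\emph{The case $w\ne1$.} The group $\Gamma$ is infinite and amenable. So it has finite subsets $\Lambda$ of even size $2k\to\infty$ with $|g\Lambda\setminus\Lambda|=o(k)$ for all symbols $g$. Choose a permutation of $\Lambda$ that agrees with left multiplication by $g$ wherever the latter stays in $\Lambda$. Let $P_g$ be its matrix over $\F$. Then $P_e=\Id$, and $P_gP_{g'}-P_{g''}$ has rank $o(k)$ for each relation.

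The permutation $P_w$ has $o(k)$ fixed points, and hence at most $k+o(k)$ cycles. So $\ker(\Id-P_w)$ has dimension at most $k+o(k)$. Choose a $k\times2k$ matrix $Q$ whose kernel meets this space in dimension $o(k)$.

Let the messages have length $k$, and use the same letter for a variable and its value. Broadcast $v-Qb_2$ and all the vectors $g_{ij}-b_i+P_gb_j$. This takes $k\ell$ symbols and satisfies demands 1) and 3). A receiver of type 2) obtains $b_i-P_gP_{g'}b_l$, and lacks only $(P_gP_{g'}-P_{g''})b_l$. A receiver of type 4) obtains $(\Id-P_w)b_2$ and $Qb_2$. Both types are satisfied by $o(k)$ further linear transmissions. Hence $\beta_\F(\cI)\le\ell$.

\emph{The case $w=1$.} Suppose that $\beta(\cI)\le\ell$. Along a sequence of $(k,L)$ codes with $L/k\to\beta(\cI)$, let $h$ be a limit point of $S\mapsto H(X_S|Y)/2k$. It is an almost entropic polymatroid on the variables and $v$. Each variable has rank at most $1$, $h(v)\le1/2$, and the total rank is at least $4$. Every demand lies in the closure of the corresponding side information. In particular $b_1,\dots,b_4$ span everything, so any $d$ of them have rank $d$.

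Call an element $p$ of rank $1$ a \emph{link} on $\{i,j\}$ if each of $b_i,b_j,p$ lies in the closure of the other two. Every $g_{ij}$ is a link. Suppose that some links form a tree on $d$ indices. Together with $b_i$, for any one of these indices $i$, they have rank $d$. On their own they therefore have rank $d-1$.

Three links on the sides of an index triple form a \emph{triangle} if their joint rank is $2$. Each then lies in the closure of the other two. We establish three facts, using the inequality
\[
h\bigl(\cl(A)\cap\cl(B)\bigr)\le h(A)+h(B)-h(A\cup B).
\]

(i) \emph{Two sides of a triangle determine the closure of the third.} If the third side is a link on $\{i,l\}$, it lies in the closure of the two given sides and in $\cl(b_i,b_l)$. This intersection has rank at most $2+2-3=1$.

(ii) \emph{Given a link on each of the six pairs, if three faces are triangles then so is the fourth.} The links of the fourth face lie in the closure of the three links at the opposite index. They also lie in the closure of the three $b_i$ of their own face. This intersection has rank at most $3+3-4=2$.

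(iii) \emph{Let $[4]=\{i,j,j',l\}$. Let $A$ consist of links on $\{i,j\}$ and $\{j,l\}$, and let $C$ consist of links on $\{i,j'\}$ and $\{j',l\}$. If $h(A\cup C)=3$, then some almost entropic extension has a link on $\{i,l\}$ that completes both $A$ and $C$ to triangles.}

To see this, put $B=\{b_i,b_l\}$. Each of $A,B,C$ has rank $2$, any two have rank $3$, and all three have rank $4$. The Ahlswede--K\"orner lemma with $E=A\cup B$ gives an element $r$ with $h(r)=h(E)-h(E|C)=1$ and $h(A|r)=h(B|r)=1$. So $r\in\cl(A)\cap\cl(B)$. The set $\cl(A\cup C)\cap\cl(B\cup C)$ contains $C\cup r$ and has rank at most $2$, so $r\in\cl(C)$. Finally $h(b_i|r)\ge h(b_i|A)=1$, and likewise for $b_l$. Thus $r$ is a link, and (iii) follows.

Call a family of links $\gamma=(\gamma_{ij})_{i\ne j}$ \emph{coherent} if $(\gamma_{ij},e_{jl},\gamma_{il})$ and $(e_{ij},\gamma_{jl},\gamma_{il})$ are triangles for all distinct $i,j,l$. Every symbol gives a coherent family. For coherent $\gamma,\gamma'$, the four links $\gamma_{ij},\gamma'_{jl},\gamma_{ij'},\gamma'_{j'l}$ lie in $\cl(\gamma_{ij},\gamma'_{jl},e_{jj'})$, so they have rank $3$. By (iii) we can adjoin a family $\gamma\gamma'$ such that every $(\gamma_{ij},\gamma'_{jl},(\gamma\gamma')_{il})$ is a triangle.

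This family is coherent. Apply (ii) with the links $\gamma_{ij},\gamma'_{jl},\gamma'_{jj'}$ at index $j$ to get the triangle $((\gamma\gamma')_{il},e_{lj'},(\gamma\gamma')_{ij'})$. Apply it with $\gamma_{ij},\gamma_{j'j},\gamma'_{jl}$ to get the triangle $(e_{j'i},(\gamma\gamma')_{il},(\gamma\gamma')_{j'l})$.

After countably many extensions we have a set of coherent families that contains the symbols and is closed under products. Identify two families if their corresponding links have equal closures. By (i), the product is well defined and has identity $e$. Now apply (ii) to the six links
\[
\gamma_{ij},\ \gamma'_{jl},\ \gamma''_{lj'},\ (\gamma\gamma')_{il},\ (\gamma'\gamma'')_{jj'},\ ((\gamma\gamma')\gamma'')_{ij'} .
\]
The three faces containing $l$ are triangles, so the fourth is too. By (i), this says that $(\gamma\gamma')\gamma''=\gamma(\gamma'\gamma'')$.

We have obtained a monoid, and by demands 2) the defining relations of $\Gamma$ hold in it. Since $w=1$ in $\Gamma$, we get $\cl(w_{12})=\cl(e_{12})$. Demands 4) and 1) now give
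\[
2=h(b_1,b_2)\le h(e_{12},w_{12},v)\le\tfrac32,
\]
a contradiction.
\end{IEEEproof}

We can now prove our second main result.

\begin{theorem}\label{thm:und}
Let $\beta_*$ be the broadcast rate, or the vector linear broadcast rate over any fixed nonempty set of finite fields. For circular perfect graphs $G$, each of the two statements
\[
\beta_*(G)=\alpha(G),\qquad \beta_*(G)\,\beta_*(\overline G)=|V(G)|
\]
is undecidable. This remains true if $\overline G$ is a circular-arc graph and $\omega(G)=\chi(G)=10$.
\end{theorem}
\begin{IEEEproof}
Given a word $w$, apply Lemma~\ref{lem:word}, then Lemma~\ref{lem:uni}, and then Theorem~\ref{thm:red} with $t=1$. Let $G$ be the resulting graph.

If $w\ne1$, then $\beta_\F(G)=\alpha(G)$ for every finite field $\F$, and so $\beta_*(G)=\alpha(G)$. If $w=1$, then $\beta(\cI)>\ell$. Hence $\beta(D)>\ell$, and $\beta_*(G)\ge\beta(G)>\alpha(G)$. An algorithm for the first statement would thus solve the word problem of $\Gamma$.

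Since $\omega(G)\le\beta_*(\overline G)\le\chi(G)$, we have $\beta_*(\overline G)=10$. As $|V(G)|=10\,\alpha(G)$, the two statements are equivalent for these graphs.
\end{IEEEproof}

In particular, no computable rational-valued graph parameter equals $\beta$ on all circular perfect graphs. This applies to the linear programming bound of \cite{BKL}, even after it is strengthened by any finite list of information inequalities with rational coefficients. The storage capacity of $G$ is $|V(G)|-\beta(G)$ \cite{Maz,MMV}, so it is likewise undecidable whether that capacity equals the vertex cover number.

\section{Discussion}\label{sec:disc}
For circular perfect graphs, complementation separates a rate that is computable in polynomial time from one whose exact value cannot be tested. The two questions of \cite{BhK}, on the rate of such a graph and on equality in \eqref{eq:NG}, therefore have no exact algorithmic answer on the whole class.

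Three questions remain. First, we have not proved the converse of Theorem~\ref{thm:red}(c), and we do not know whether nonlinear index coding reduces exactly to circular perfect graphs. Second, our results concern exact values. They do not rule out an algorithm that approximates $\beta(G)$ to any prescribed accuracy. Third, we have not tried to minimize the chromatic number $10$. Bipartite graphs are perfect, so the least chromatic number at which undecidability appears lies between $3$ and $10$.

\begin{thebibliography}{99}
\bibitem{BK} Y. Birk and T. Kol, ``Informed-source coding-on-demand (ISCOD) over broadcast channels,'' in \emph{Proc. IEEE INFOCOM}, 1998.
\bibitem{YBJ} Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 3, 2011.
\bibitem{BKL} A. Blasiak, R. Kleinberg, and E. Lubetzky, ``Broadcasting with side information: Bounding and approximating the broadcast rate,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 9, 2013.
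\bibitem{Zhu} X. Zhu, ``Circular perfect graphs,'' \emph{J. Graph Theory}, vol. 48, 2005.
\bibitem{BhK} Bhavana M. and P. Krishnan, ``On index coding for complementary graphs with focus on circular perfect graphs,'' arXiv:1901.05898, 2019.
\bibitem{BPT} C. Bachoc, A. P\^echer, and A. Thi\'ery, ``On the theta number of powers of cycle graphs,'' \emph{Combinatorica}, vol. 33, 2013.
\bibitem{MMV} A. Mazumdar, A. McGregor, and S. Vorotnikova, ``Storage capacity as an information-theoretic vertex cover and the index coding rate,'' arXiv:1706.09197, 2017.
\bibitem{Li} C. T. Li, ``Undecidability of network coding, conditional information inequalities, and conditional independence implication,'' \emph{IEEE Trans. Inf. Theory}, vol. 69, no. 6, 2023.
\bibitem{KY} L. K\"uhne and G. Yashfe, ``On entropic and almost multilinear representability of matroids,'' arXiv:2206.03465, 2022.
\bibitem{Yas} G. Yashfe, ``On the recognition problem for limits of entropy functions,'' arXiv:2509.06302, 2025.
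\bibitem{Bag} ``Undecidability of bag query containment and unconditional linear information inequalities,'' arXiv:2612.24918, 2026, Appendix A.
\bibitem{Tuc} A. Tucker, ``Coloring a family of circular arcs,'' \emph{SIAM J. Appl. Math.}, vol. 29, no. 3, 1975.
\bibitem{Cat} H. Buhrman, R. Cleve, M. Kouck\'y, B. Loff, and F. Speelman, ``Computing with a full memory: Catalytic space,'' in \emph{Proc. ACM STOC}, 2014.
\bibitem{ZLL} X. Zhang, B. Li, and Z. Li, ``Network coding can beat routing in undirected multiple-unicast networks,'' arXiv:2610.09367, 2026.
\bibitem{LLL} B. Li, Z. Li, and S. Liu, ``Undirected multiple-unicast network coding and faster external-memory integer sorting,'' arXiv:2610.20079, 2026.
\bibitem{Maz} A. Mazumdar, ``On a duality between recoverable distributed storage and index coding,'' in \emph{Proc. IEEE ISIT}, 2014.
\bibitem{BJH} J. Bang-Jensen and J. Huang, ``Convex-round graphs are circular-perfect,'' \emph{J. Graph Theory}, vol. 40, no. 3, 2002.
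\bibitem{MCJ} H. Maleki, V. R. Cadambe, and S. A. Jafar, ``Index coding: An interference alignment perspective,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 9, 2014.
\bibitem{BKL2} A. Blasiak, R. Kleinberg, and E. Lubetzky, ``Lexicographic products and the power of non-linear network coding,'' in \emph{Proc. IEEE FOCS}, 2011; arXiv:1108.2489.
\bibitem{Yeu} R. W. Yeung, \emph{Information Theory and Network Coding}. Springer, 2008.
\bibitem{Kha} O. G. Kharlampovich, ``A finitely presented solvable group with unsolvable word problem,'' \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, vol. 45, no. 4, 1981.
\bibitem{MMRV} K. Makarychev, Y. Makarychev, A. Romashchenko, and N. Vereshchagin, ``A new class of non-Shannon-type inequalities for entropies,'' \emph{Commun. Inf. Syst.}, vol. 2, no. 2, 2002.
\bibitem{Kac} T. Kaced, ``Equivalence of two proof techniques for non-Shannon-type inequalities,'' arXiv:1302.2994, 2013.
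\end{thebibliography}

\end{document}
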